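# Mean–Variance Efficient Portfolios with Bankruptcy Prohibition as Mutual Funds for Expected Utility Investors

Claude

*Autonomous unpublished manuscript*

The loss that an expected utility maximizer incurs by holding only mean–variance efficient portfolios is studied in continuous time, with bankruptcy prohibited. The market may be incomplete. It is assumed that prices are continuous, a bond maturing at the horizon is traded, an equivalent local martingale measure exists, and the maximal expected log return $G$ is finite. First, the growth-optimal portfolio is shown to be a limit of long-only, continuously rebalanced portfolios of efficient portfolios. If their wealth targets form a geometric progression with ratio $q$, the loss in expected log return is at most $(q-1)^2/(4q)$, plus a term that vanishes as the progression is lengthened. Second, one explicit buy-and-hold portfolio of efficient portfolios, costing at most $e(2G+3)$, is at least as good as every strategy costing 1, for every investor whose relative risk aversion is at least one. Third, the worst-case loss is determined for constant relative risk aversion $R>1$ and a large optimal certainty equivalent $C$. It is a factor of order $\log C$ for long-only buy-and-hold portfolios, and of order $(\log C)^{1-1/R}$ when efficient portfolios may be rebalanced and sold short. The bond and $n$ efficient portfolios secure asymptotically the fraction $n/(n+1)$ of $\log C$. Examples show that these three rates cannot be improved and that the buy-and-hold bound fails for $R<1$.

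**KEY WORDS:** Mean–variance portfolio selection, bankruptcy prohibition, mutual fund theorem, growth-optimal portfolio, expected utility, incomplete market

## 1 INTRODUCTION

Portfolio theory has two standard criteria. Markowitz (1952) trades the mean of terminal wealth against its variance, whereas Kelly (1956) and Merton (1971) maximize expected utility. It has long been asked whether the first serves an investor who believes in the second. The classical affirmative answers restrict the model: returns are normal or utility is quadratic (Tobin (1958)), or risks are small (Samuelson (1970)). Otherwise the evidence is mainly numerical, as in Levy and Markowitz (1979) and Pulley (1983). On the negative side, Hakansson (1971) showed that the growth-optimal portfolio can be far from efficient, and Cass and Stiglitz (1970) showed that fund separation under arbitrary distributions requires very special utilities.

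Continuous trading does not by itself remove the difficulty. The growth-optimal portfolio is efficient over each instant, but in general not in terms of terminal wealth; see Zhao and Ziemba (2002). The portfolios that are efficient in the latter sense were found by Zhou and Li (2000) and Lim and Zhou (2002). They all hold the stocks in the same proportions, and their wealth can become negative. With random coefficients these proportions contain a hedging term (see also Černý and Kallsen (2007)), so in general no way of trading in them yields the growth-optimal portfolio.

Bielecki, Jin, Pliska and Zhou (2005), following Korn and Trautmann (1995), prohibited bankruptcy. In a complete market they identified the efficient portfolios as puts on the deflator, with strikes depending on the investor. The efficient set is thus no longer generated by one risky fund. This paper shows that the larger set contains, exactly or up to losses whose order we determine, what a broad class of expected utility investors need. No completeness, Markov property or distributional assumption is used.

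Section 2 states the assumptions, chiefly continuity of prices and absence of arbitrage. Section 3 shows that the efficient frontier encodes the distribution of a random variable $1/\zeta$ that stochastically dominates every attainable payoff. Section 4 contains the main exact result: the growth-optimal portfolio is a limit of long-only rebalanced portfolios of efficient portfolios, with weights computed from their prices and their conditional means and variances. In other words, the hedging terms of the efficient portfolios cancel. Section 5 constructs a buy-and-hold portfolio that serves all investors with relative risk aversion at least one, at a cost linear in the maximal expected log return. Section 6 bounds the loss under constant relative risk aversion $R\ge1$, and Section 7 shows that the bounds have the right order. Section 8 concludes.

The no-bankruptcy problem was extended to incomplete markets by Xia (2005), and to cone constraints with deterministic coefficients by Li and Xu (2016). Exact fund separation for utility maximizers is known under structural conditions on the market; see Merton (1973), Dokuchaev (2011) and especially Schachermayer, Sîrbu and Taflin (2009), whose main condition is that options on the growth-optimal portfolio be replicable with one fund. The related stochastically dominant markets are studied by Kramkov and Sîrbu (2006) and Mostovyi, Sîrbu and Zariphopoulou (2021). We need no such condition.

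Several of our tools have precedents. The dependence of optimal wealth on initial capital is analyzed for smooth utilities by Kramkov and Sîrbu (2006) and Mania and Tevzadze (2016). The normalized problem in Section 3 is a shortfall problem in the sense of Föllmer and Leukert (2000). Section 4 compares investors with and without side information, in the spirit of Barron and Cover (1988). Buy-and-hold mixing goes back to Cover (1991), and the weights in Section 5 resemble the calibrators of Shafer, Shen, Vereshchagin and Vovk (2011). To our knowledge the theorems of Sections 4–7 are new.

## 2 PROBLEM FORMULATION

Fix a horizon $T$ and a filtered probability space $(\Omega,\mathcal F,P,\{\mathcal F_t\})$ satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. A bond maturing at $T$ is traded and serves as the unit of account. The stock prices form a continuous $\mathbb R^m$-valued semimartingale $S$. A *wealth process* is a nonnegative process $X=x+\int H'dS$, and $\mathcal X(x)$ is the set of those starting at $x$. We assume:

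**(A1)** $S$ is a local martingale under some probability $Q\sim P$.

Wealth processes are then $Q$-supermartingales. Hence they are absorbed at zero, and the bounded ones are $Q$-martingales. We use two standard consequences of (A1).

The first is the superhedging theorem: a claim $\xi\ge0$ satisfies $\xi\le X(T)$ for some $X\in\mathcal X(x)$ if and only if $E_Q\xi\le x$ for all such $Q$ (Delbaen and Schachermayer (1994)).

The second is the structure condition (Schweizer (1995)):

$$dS=dN+c\,\theta\,dA,\qquad d\langle N\rangle=c\,dA. \tag{2.1}$$

Here $N$ is a continuous local martingale, $A$ is continuous and increasing with $A(0)=0$, and $c,\theta$ are predictable. Write $(g,h):=g'ch$ and $|h|^2:=(h,h)$. Then $\int_0^T|\theta|^2dA<\infty$ a.s. Statements about integrands hold $dA\otimes P$-a.e., and integrands $g,h$ with $|g-h|=0$ are identified. We also assume:

**(A2)** $G:=\frac12E\int_0^T|\theta|^2dA<\infty$.

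The *growth-optimal portfolio* is the stochastic exponential $K:=\mathcal E(\int\theta'dS)$. By Itô's formula $E\log K(T)=G$, and $Y/K$ is a local martingale for every wealth process $Y$. Hence

$$E[Y(T)/K(T)]\le1,\qquad E\log Y(T)\le G,\qquad Y\in\mathcal X(1). \tag{2.2}$$

The model of Bielecki et al. (2005) is a special case, the bond being the risk-free portfolio of their Theorem 6.2.

DEFINITION 2.1. A process in $\mathcal X(1)$ with square-integrable terminal value is *efficient* if no other has at least the same terminal mean and at most the same terminal variance, with one inequality strict. For $k\ge1$, the *fund with target $k$*, denoted by $M_k$, is the minimizer of $E(k-Y(T))^2$ over $Y\in\mathcal X(1)$. Its integrand is $H_k$.

The fund $M_1$ is the bond. Lemma 3.1 shows that the funds are the efficient portfolios, except possibly for one that attains the maximal mean.

DEFINITION 2.2. A *buy-and-hold portfolio* is a payoff $\int M_k(T)\,w(dk)$, where $w$ is a probability on $[1,\infty)$. A *rebalanced portfolio* is a process $V\in\mathcal X(1)$ with integrand $\sum_ia_iH_{k_i}$, where the sum is finite and the $a_i$ are predictable. It is *long-only* if $a_i\ge0$ and $\sum_ia_iM_{k_i}=V$.

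For a relative risk aversion $R>0$, the certainty equivalent of $\xi\ge0$ is

$$\mathrm{CE}(\xi):=(E\xi^{1-R})^{1/(1-R)}\quad(R\ne1),\qquad \mathrm{CE}(\xi):=\exp E\log\xi\quad(R=1).$$

We denote its supremum by:

- $C^*$, over all $Y(T)$ with $Y\in\mathcal X(1)$;
- $C^{\rm r}$, over rebalanced portfolios;
- $C^{\rm b}$, over buy-and-hold portfolios;
- $C^{(n)}$, over buy-and-hold portfolios of the bond and at most $n$ other funds.

For $R\ge1$ we have $1\le C^*\le e^G$. The problem is to compare the last three quantities with the first.

**Notation.** Throughout, $p:=R-1$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive factor depending only on $R$.

## 3 THE EFFICIENT FRONTIER AS A DISTRIBUTION FUNCTION

This section uses only (A1). Put $\varphi(v):=1-((1-v)^+)^2$ for $v\ge0$.

LEMMA 3.1. *For $x\in[0,1]$ there is a unique $X_x\in\mathcal X(x)$ minimizing $E(1-X(T))^2$. It also maximizes $E\varphi(X(T))$, and*

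$$0\le X_x\le X_{x'}\le1\qquad\text{for }x\le x'.$$

*The fund $M_k=kX_{1/k}$ is efficient. Every efficient portfolio whose mean is below the supremum of attainable means is a fund.*

*Proof.* The claims $0\le\xi\le1$ with $E_Q\xi\le x$ for all $Q$ form a closed convex subset of $L^2(P)$. Let $\xi^*$ be its element nearest to 1. Superhedge $\xi^*$ from $x$ and stop when wealth reaches 1. The resulting process $X_x$ has a terminal value that lies in the set and dominates $\xi^*$, so $X_x(T)=\xi^*$. For $Y\in\mathcal X(x)$,

$$E(1-Y(T))^2\ge E(1-Y(T)\wedge1)^2\ge E(1-\xi^*)^2 .$$

This gives both optimality properties. Equality throughout forces $Y(T)=\xi^*$. Then $Y$ is a $Q$-martingale, so $Y=X_x$.

Let $x<x'$, and exchange the continuations of $X_x$ and $X_{x'}$ at their first meeting time. This gives elements of $\mathcal X(x)$ and $\mathcal X(x')$ with the same total cost, so both are optimal. By uniqueness, $X_x$ and $X_{x'}$ coincide after they meet. Continuity of paths yields $X_x\le X_{x'}$.

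Suppose $Y$ improves on $M_k$ in mean and variance, and let $z:=EY(T)$. If $z\le k$, then $E(k-Y(T))^2<E(k-M_k(T))^2$, which is impossible. If $z>k$, mix $Y$ with the bond so as to obtain the mean $k$. The weight $s$ of $Y$ is less than 1, and the cost of the mixture is at most $s^2E(k-M_k(T))^2$. This forces $M_k(T)=k$. Then $Y(T)=z>1$, contradicting (A1).

Conversely, let $J(z)$ be the infimum of $EY(T)^2$ subject to $EY(T)=z$. It is convex, and stopping at high levels shows that it is finite from 1 up to the supremum of attainable means. An efficient portfolio has mean $z\ge1$ and attains $J(z)$. If $z=1$, it is the bond. If $z>1$ is below the supremum, let $2k$ be a subgradient of $J$ at $z$. Then $2k\ge(z^2-1)/(z-1)>2$, and the portfolio minimizes $E(k-Y(T))^2$. $\square$

Since $E_QX_x(T)=x$, taking infima over rational arguments gives a version of $x\mapsto X_x(T)$ that is nondecreasing and right-continuous on every path. We always use this version. Define

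$$u(x):=E\varphi(X_x(T)),\qquad y(x):=\frac1xE\big[\varphi'(X_x(T))X_x(T)\big]\quad(x>0).$$

The function $u$ is determined by the efficient frontier: $k^2(1-u(1/k))$ is the minimum of $\text{variance}+(k-\text{mean})^2$ over it.

LEMMA 3.2. *For $x\in(0,1]$ and every wealth process $Y$,*

$$E[\varphi'(X_x(T))Y(T)]\le y(x)Y(0), \tag{3.1}$$

*with equality if $Y\le X_x$. The function $y$ is nonincreasing and convex, $y(1)=0$, $u(x)=\int_0^xy$, and $u(1)=1$.*

*Proof.* For $Y\in\mathcal X(x)$, differentiate $E\varphi((1-s)X_x(T)+sY(T))$ at $s=0$, using monotone convergence. This gives (3.1), and the general case follows by scaling. If $Y\le X_x$, apply (3.1) to both $Y$ and $X_x-Y$. The two inequalities add up to an equality, so each is an equality.

Concavity of $\varphi$ and (3.1) give $u(x')\le u(x)+y(x)(x'-x)$. Thus $u$ is concave with supergradient $y$. Moreover $u(0+)=0$, $u(1)=1$ and $y(1)=0$.

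For convexity, take $x_1<x_2<x_3$ and write $y_i:=y(x_i)$, $D:=X_{x_2}-X_{x_1}$ and $\bar D:=X_{x_3}-X_{x_2}$. Since $\varphi'(v)=2(1-v)$ on $[0,1]$, (3.1) and its equality case give

$$2ED(T)^2\le(y_1-y_2)D(0),\qquad 2E\bar D(T)^2\le(y_2-y_3)\bar D(0),$$

$$2E[D(T)\bar D(T)]=(y_2-y_3)D(0).$$

The Cauchy–Schwarz inequality now yields $(y_2-y_3)/\bar D(0)\le(y_1-y_2)/D(0)$. $\square$

On every path, $x\mapsto\varphi(X_x(T))$ is a distribution function on $(0,1]$. Using an independent uniform variable on a product space, we can therefore define $\zeta\in(0,1]$ with

$$P(\zeta\le x\mid\mathcal F_T)=\varphi(X_x(T)). \tag{3.2}$$

It has distribution function $u$ and density $y$. Traders do not observe $\zeta$.

PROPOSITION 3.1. *For every $Y\in\mathcal X(1)$ and $k\ge1$,*

$$P(Y(T)\ge k)\le P(1/\zeta\ge k),\qquad M_k(T)\ge\frac k2P(1/\zeta\ge k\mid\mathcal F_T). \tag{3.3}$$

*If $w$ is a probability on $[1,\infty)$ and $F(k):=\int_{[1,k]}k'\,w(dk')$, then*

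$$\int M_k(T)\,w(dk)\ge\frac12E[F(1/\zeta)\mid\mathcal F_T]. \tag{3.4}$$

*The functions $F$ so obtained are exactly the nonnegative, nondecreasing, right-continuous functions with $\int_1^\infty F(k)k^{-2}dk=1$.*

*Proof.* We have $P(Y(T)\ge k)\le E\varphi(Y(T)/k)\le u(1/k)$. The second inequality in (3.3) follows from $\varphi(v)\le2v$. The remaining assertions follow from Tonelli's theorem. $\square$

By Tonelli's theorem and superhedging, every buy-and-hold portfolio is the terminal value of a process in $\mathcal X(1)$.

## 4 REPLICATION OF THE GROWTH-OPTIMAL PORTFOLIO

Fix $q>1$ and $n\ge1$. Put $x_j:=q^{-j}$ for $0\le j\le n$, and $x_{n+1}:=0$. For $0\le j\le n$ define

$$D_j:=X_{x_j}-X_{x_{j+1}},\qquad Z_j(t):=E\big[\varphi(X_{x_j}(T))-\varphi(X_{x_{j+1}}(T))\,\big|\,\mathcal F_t\big]. \tag{4.1}$$

Each $D_j$ is a wealth process. Each $Z_j$ is a bounded martingale, namely the conditional probability that $x_{j+1}<\zeta\le x_j$. It is computed from the conditional means and variances of two funds. Note that $\sum_jZ_j=1$ and that $Z_j=0$ wherever $D_j=0$.

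Since $A$ is continuous, $Z_j$ and its left limit agree a.e., and in integrands we write $Z_j$ for the left limit. Let $\sigma_j$ be the Kunita–Watanabe integrand of $Z_j$, so that $d\langle Z_j,N\rangle=c\sigma_j\,dA$ and $E\int_0^T|\sigma_j|^2dA\le1$. Then $\sum_j\sigma_j=0$. Also $\sigma_j=0$ on $\{Z_j=0\}$, because $Z_j$ is absorbed at zero.

On $B_j:=\{Z_j>0,\ D_j>0\}$, let $r_j$ be the integrand of $D_j$ divided by $D_j$, and put

$$h_j:=\theta+\sigma_j/Z_j-r_j .$$

Off $B_j$ put $r_j=h_j=0$. Then

$$Z_jh_j=Z_j\theta+\sigma_j-Z_jr_j. \tag{4.2}$$

Here $\theta+\sigma_j/Z_j$ is the growth-optimal policy of an investor who is told that $x_{j+1}<\zeta\le x_j$. The key estimate says that the spread $D_j$ between two neighboring funds nearly follows this policy. Set

$$\Gamma(x):=\sup_{Y\in\mathcal X(x)}E\log(1+Y(T)),\qquad \varepsilon:=\frac{(q-1)^2}{4q}+2\Gamma(q^{-n}). \tag{4.3}$$

LEMMA 4.1. *We have $\Gamma(x)\to0$ as $x\downarrow0$, and*

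$$\sum_{j=0}^n\frac12E\int_0^TZ_j|h_j|^2dA\le\varepsilon. \tag{4.4}$$

*Proof.* For $Y\in\mathcal X(1)$ we have $1+xY\le(1+\sqrt xK)(1+\sqrt xY/K)$. By (2.2),

$$\Gamma(x)\le E\log(1+\sqrt xK(T))+\sqrt x .$$

This tends to zero by dominated convergence, since (2.2) applied to $(1+K)/2$ gives $E\log(1+K(T))\le G+\log2$.

Fix $j$ and drop it from the notation, writing $x:=x_{j+1}$ and $x':=x_j$. For $i\ge1$, let $g:=h$ on the predictable set where

$$|h|\le i,\qquad A\le i,\qquad Z\ge1/i,\qquad \min_{s\le t}D(s)\ge1/i,$$

and let $g:=0$ elsewhere. These sets increase to $B$. Define

$$L:=\int g'dS-\int\Big[(g,r)+\frac12|g|^2\Big]dA,\qquad Y:=De^L .$$

If $H$ is the integrand of $D$, Itô's formula gives $dY=e^L(H+Dg)'dS$. Thus $Y\in\mathcal X(x'-x)$.

On $\{g\ne0\}$ we have $\theta-r=g-\sigma/Z$. Therefore

$$L=\int g'dN-\int\frac{(g,\sigma)}{Z}dA+\frac12\int|g|^2dA .$$

All three terms are integrable, and $E[Z(T)\int_0^Tg'dN]=E\int_0^T(g,\sigma)dA$. Since $Z$ is a bounded martingale, the contributions of the first two terms cancel in $E[Z(T)L(T)]$, leaving

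$$E[Z(T)L(T)]=\frac12E\int_0^TZ|g|^2dA. \tag{4.5}$$

Suppose $j<n$. Because $\varphi$ is quadratic on $[0,1]$,

$$Z(T)=\frac12\big[\varphi'(X_x(T))+\varphi'(X_{x'}(T))\big]D(T).$$

Using $L\le e^L-1$ and (3.1), we obtain

$$E[Z(T)L(T)]\le\frac{y(x)+y(x')}2(x'-x)-\int_x^{x'}y. \tag{4.6}$$

Suppose $j=n$. Then $Z(T)\le2D(T)$ and $D\le1$, so concavity of the logarithm gives

$$Z(T)L(T)\le2D(T)\log(1+e^{L(T)})\le2\log(1+Y(T)).$$

Hence (4.5) is at most $2\Gamma(q^{-n})$. In both cases we may let $i\to\infty$ and replace $g$ by $h$.

It remains to sum the errors of the trapezoidal rule in (4.6). By Lemma 3.2,

$$y(x)=\int(a-x)^+\nu(da)$$

for a measure $\nu$ on $(0,1]$ with $\int\frac12a^2\nu(da)=1$. For the function $(a-\cdot)^+$, only the interval $[x,qx]$ containing $a$ contributes an error. That error is

$$\frac12(a-x)(qx-a)\le\frac{(q-1)^2}{4q}\cdot\frac{a^2}2 ,$$

the maximum over $x$ occurring at $x=a(q+1)/(2q)$. Integration against $\nu$ proves (4.4). $\square$

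THEOREM 4.1. *Assume (A1) and (A2). Let $\psi:=\sum_jZ_jr_j$ and $V:=\mathcal E(\int\psi'dS)$. Then $V$ is a long-only rebalanced portfolio of $M_1,M_q,\dots,M_{q^n}$, and*

$$G-E\log V(T)=\frac12E\int_0^T|\theta-\psi|^2dA\le\frac{(q-1)^2}{4q}+2\Gamma(q^{-n}). \tag{4.7}$$

*Moreover $E\sup_t|\log(V(t)/K(t))|\le\varepsilon+2\sqrt{2\varepsilon}$. In particular, $K$ is a limit of long-only rebalanced portfolios, uniformly in time and in probability, as $q\downarrow1$ and $q^n\to\infty$.*

*Proof.* Summing (4.2) and using $\sum_jZ_j=1$ and $\sum_j\sigma_j=0$, we get $\theta-\psi=\sum_jZ_jh_j$. By Jensen's inequality,

$$|\theta-\psi|^2\le\sum_jZ_j|h_j|^2 .$$

Lemma 4.1 now shows that $\psi$ is $S$-integrable and gives the inequality in (4.7). The equality in (4.7) and the maximal estimate follow from Doob's inequality and the identity

$$\log\frac KV=\int(\theta-\psi)'dN+\frac12\int|\theta-\psi|^2dA .$$

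Put $s_{-1}:=0$. Define $s_j:=Z_j/D_j$ if $D_j>0$, and $s_j:=s_{j-1}$ otherwise. The integrand of $D_j$ vanishes on $\{D_j=0\}$. Summation by parts therefore shows that $V$ holds $V(s_j-s_{j-1})$ units of $X_{x_j}=q^{-j}M_{q^j}$. The total value of these holdings is $V\sum_js_jD_j=V$. We must show that $s_j$ is nondecreasing in $j$.

Take any $x<x'<x''$ in $[0,1]$. Let $(D,Z)$ and $(\bar D,\bar Z)$ be defined as in (4.1) for the intervals $[x,x']$ and $[x',x'']$. We claim that

$$Z(t)\bar D(t)\ge\bar Z(t)D(t). \tag{4.8}$$

On the event where this fails, switch at time $t$ from $X_{x'}$ to

$$\frac{\bar D(t)X_x+D(t)X_{x''}}{D(t)+\bar D(t)},$$

which has the same value at $t$. By concavity, the conditional expectation of $\varphi$ rises by at least

$$\frac{\bar Z(t)D(t)-Z(t)\bar D(t)}{D(t)+\bar D(t)}>0 .$$

Optimality of $X_{x'}$ shows that the event is null. By right-continuity, (4.8) holds simultaneously for all $t$.

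Now let $j<l$, with $D_j$ and $D_l$ positive and all spreads between them zero. Applying (4.8) to $x_{l+1}<x_{j+1}<x_j$ gives $s_l\ge s_j$. $\square$

The first term of the bound depends neither on the market nor on the horizon. It equals $1/8$ when the targets double, and $1/120$ when they grow by 20%.

COROLLARY 4.1. *Assume (A1) and (A2).*

1. *A gains process $\int g'dS$ having zero covariation with every fund is a local martingale under $P$. That is, it earns no risk premium.*
2. *Suppose two-fund separation holds, meaning that every $H_k$ is a predictable multiple of one process $f$. Then $\theta$ is a multiple of $f$. Hence, wherever $|\theta|>0$, every fund holds the stocks in the growth-optimal proportions.*

*Proof.* By (4.7), $\theta$ is the a.e. limit of a sequence of pointwise linear combinations of the $H_k$. Both $(g,\cdot)=0$ and proportionality to $f$ pass to the limit. $\square$

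## 5 A BUY-AND-HOLD PORTFOLIO FOR ALL INVESTORS WITH RISK AVERSION AT LEAST ONE

For $0<\alpha<1$ consider the payoff

$$\xi_\alpha:=1+2\alpha\int_1^\infty M_k(T)k^{\alpha-2}dk. \tag{5.1}$$

It is obtained by buying and holding the bond and funds with Pareto distributed targets, and it costs $(1+\alpha)/(1-\alpha)$. We say that $U$ has *relative risk aversion at least one* if $s\mapsto U(e^s)$ is nondecreasing and concave.

THEOREM 5.1. *Assume (A1) and (A2), and let $Y\in\mathcal X(1)$.*

1. *For every nondecreasing concave $U$, we have $EU(\xi_\alpha)\ge EU((Y(T)\vee1)^\alpha)$.*
2. *Let $\gamma:=G+\log2$ and $\alpha:=\gamma/(1+\gamma)$. The payoff $e^\alpha\xi_\alpha$ costs at most $e(2G+3)$, and*

$$EU(e^\alpha\xi_\alpha)\ge EU(Y(T))$$

*for every $U$ with relative risk aversion at least one.*

*Proof.* By (3.3),

$$\xi_\alpha\ge1+\int_1^\infty\alpha k^{\alpha-1}P(1/\zeta\ge k\mid\mathcal F_T)\,dk=E[\zeta^{-\alpha}\mid\mathcal F_T]. \tag{5.2}$$

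Jensen's inequality and the first part of (3.3) give assertion 1.

For assertion 2, the cost is $e^\alpha(1+2\gamma)\le e(2G+3)$. Put $f(s):=U(e^s)$ and $\tau:=\log(Y(T)\vee1)$. Applying (2.2) to $(1+Y)/2$ gives $E\tau\le\gamma$. Since $U$ is concave and $\alpha=(1-\alpha)\gamma$, assertion 1 yields

$$EU(e^\alpha\xi_\alpha)\ge Ef(\alpha\tau+(1-\alpha)\gamma)\ge\alpha Ef(\tau)+(1-\alpha)f(\gamma)\ge Ef(\tau).$$

Finally, $Ef(\tau)\ge EU(Y(T))$. $\square$

The portfolio depends on neither $U$ nor $Y$, and its weights depend on the market only through $G$.

## 6 CONSTANT RELATIVE RISK AVERSION

THEOREM 6.1. *Assume (A1) and (A2), let $R\ge1$, and put $\Lambda:=1+\log C^*$. Then*

$$C^{\rm b}\gtrsim\frac{C^*}{\Lambda},\qquad C^{\rm r}\gtrsim\frac{C^*}{\Lambda^{1-1/R}}, \tag{6.1}$$

*and $C^{\rm r}=C^*$ if $R=1$. If $R>1$, then for every $n\ge1$,*

$$C^{(n)}\ge\frac{(C^*)^{n/(n+1)}}{2^{1+1/p}(n+1)}. \tag{6.2}$$

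*Proof.* For $R=1$ the assertions follow from Theorems 4.1 and 5.1. Let $R>1$. We may assume $C^*>1$, since otherwise the bond suffices.

*Buy-and-hold.* For $b>1$ put

$$\xi:=\frac1{n+1}\sum_{j=0}^nM_{b^j}(T),\qquad J:=n\wedge\lfloor\log_b(1/\zeta)\rfloor,\qquad Z(t):=E[b^{-pJ}\mid\mathcal F_t].$$

By (3.3), $\xi\ge E[b^J\mid\mathcal F_T]/(2n+2)$ and $E\zeta^p\le(C^*)^{-p}$. Hence

$$\xi^{-p}\le(2n+2)^pZ(T),\qquad Z(0)\le b^p(C^*)^{-p}+b^{-np}, \tag{6.3}$$

where the first inequality uses Jensen's inequality. The choice $b=(C^*)^{1/(n+1)}$ gives (6.2).

From now on take $b=2$ and $n=\lceil\log_2C^*\rceil$. Then $n+1\le2\Lambda$ and $Z(0)\lesssim(C^*)^{-p}$. This proves the first bound in (6.1).

*Rebalancing.* The martingale $Z$ takes values in $[2^{-np},1]$. Let $\sigma$ be its Kunita–Watanabe integrand, and put

$$\tilde\theta:=\theta+\sigma/Z,\qquad \tilde K:=\mathcal E\Big(\int\tilde\theta'dS\Big).$$

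By Girsanov's theorem, $\tilde K$ is growth-optimal under the probability with density $Z(T)/Z(0)$. As in (2.2),

$$E[Z(T)Y(T)/\tilde K(T)]\le Z(0),\qquad Y\in\mathcal X(1). \tag{6.4}$$

Apply the construction of Section 4 with ratio $2^{1/l}$ and smallest positive grid point $2^{-n-l}$. The corresponding error $\varepsilon_l$ in (4.3) tends to zero as $l\to\infty$. This grid contains $1,2^{-1},\dots,2^{-n}$, so $Z=\sum_j\gamma_jZ_j$ with constants $\gamma_j\in(0,1]$.

Put $\psi_l:=\sum_j\gamma_jZ_jr_j/Z$. By (4.2), $\tilde\theta-\psi_l=\sum_j\gamma_jZ_jh_j/Z$. Jensen's inequality and Lemma 4.1 give

$$E\int_0^TZ|\tilde\theta-\psi_l|^2dA\le2\varepsilon_l .$$

Thus the rebalanced portfolios $V_l:=\mathcal E(\int\psi_l'dS)$ satisfy $V_l(T)\to\tilde K(T)$ in probability.

Each $(V_l(T)+\xi)/2$ is the payoff of a rebalanced portfolio, and $\xi\ge1/(n+1)$. We use bounded convergence, then $1/R+p/R=1$, and then (6.3):

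$$(C^{\rm r})^{-p}\le2^pE\min\{\tilde K(T)^{-p},\xi^{-p}\}\le2^p(2n+2)^{p^2/R}E\big[(Z(T)/\tilde K(T))^{p/R}\big].$$

For $Y\in\mathcal X(1)$ with $Y(T)>0$, Hölder's inequality and (6.4) bound the last expectation by

$$Z(0)^{p/R}\,(EY(T)^{-p})^{1/R}.$$

Taking the infimum over $Y$ gives $(C^{\rm r})^{-p}\lesssim\Lambda^{p^2/R}(C^*)^{-p}$, which is the second bound in (6.1). $\square$

REMARK 6.1. Let $R>1$ and $\Phi:=(E\zeta^p)^{-1/p}$, a number determined by the efficient frontier. The buy-and-hold argument works with $\Phi$ in place of $C^*$, so

$$\frac{\Phi}{1+\log\Phi}\lesssim C^{\rm b}\le C^*\le\Phi .$$

The exponential growth rate of $C^*$ in the horizon is the kind of quantity studied in risk-sensitive investment (Bielecki and Pliska (1999)). It can thus be read from the efficient frontiers, and buy-and-hold portfolios of funds attain it. $\square$

## 7 SHARPNESS OF THE BOUNDS

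THEOREM 7.1. *For each of the following statements there is a sequence of markets, with one stock and satisfying (A1) and (A2), along which it holds.*

1. *For given $R\ge1$: $C^*\to\infty$ and $C^{\rm b}\lesssim C^*/\Lambda$.*
2. *For given $R>1$: $C^*\to\infty$ and $C^{\rm r}\lesssim C^*/\Lambda^{1-1/R}$.*
3. *For given $R>1$: the markets are complete, $C^*\to\infty$, and $\log C^{(n)}/\log C^*\to n/(n+1)$ for every $n$.*
4. *For given $R<1$: $G$ stays bounded and $C^*/C^{\rm b}\to\infty$.*

The case $R=1$ of assertion 1 shows that the cost in Theorem 5.1 has the optimal order. In all the examples the supremum of attainable means is not attained, so the funds are all the efficient portfolios.

We use the following building block. Let $\rho>0$ be a functional of a Brownian motion $W$, with $E\rho=1$ and $E\log\rho>-\infty$. Write $E[\rho\mid\mathcal F_t]=\mathcal E(-\int\theta\,dW)(t)$ and put $dS=\theta\,dt+dW$. This is a complete market with deflator $\rho$, in which $K(T)=1/\rho$ and $G=-E\log\rho$. Pointwise minimization of the Lagrangian, as in Theorem 4.1 of Bielecki et al. (2005), gives

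$$X_x(T)=(1-\eta\rho)^+,\qquad x=E[\rho(1-\eta\rho)^+],\qquad y(x)=2\eta. \tag{7.1}$$

For $R>1$, Hölder's inequality gives

$$C^*=(E\rho^{p/R})^{-R/p}. \tag{7.2}$$

*Proof of assertions 1 and 4.* Fix $R>0$ and $\ell\ge1$. We define a market $\mathbf A$ with two stages.

In the first stage $S$ is constant. The Brownian motion reveals a variable $\mu$ such that $\log\mu$ has density proportional to $e^{ps}$ on $[2,2+\ell]$.

In the second stage the Brownian increments determine a uniform variable $\Upsilon$ on $(0,1)$. Conditionally on $\mu$, we use the building block with

$$\rho:=\Upsilon^R\chi(\Upsilon).$$

Here $\chi=1/\mu$ on $(0,1-\mu^{-1-R}]$. On the rest of $(0,1)$, $\chi$ is the constant for which $E[\rho\mid\mu]=1$. This constant exceeds $1/\mu$, so $\chi$ is nondecreasing.

We have $G\le R+E\log\mu$. This is at most $R+2+\ell$. If $R<1$, it is also at most $R+2+1/(1-R)$.

The attainable payoff $(1+1/\rho)/2$ is always at least $1/2$. It is at least $\mu/2$ outside an event of conditional probability $\mu^{-1-R}$. In each of the cases $R>1$, $R=1$ and $R<1$ this gives

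$$C^*\gtrsim\mathrm{CE}(\mu). \tag{7.3}$$

Applying (7.1) conditionally on the first stage, we have $M_k(T)=k(1-\eta\rho)^+$, where $\eta$ depends on $k$ and $\mu$ and $kE[\rho(1-\eta\rho)^+\mid\mu]=1$. Suppose $M_k(T)>0$ when $\Upsilon=v$. Since $\chi$ is nondecreasing, $1-\eta\rho\ge1-(s/v)^R$ when $\Upsilon=s\le v$. Therefore

$$1\ge\frac k\mu\int_0^vs^R\big(1-(s/v)^R\big)ds=\frac{kv^{R+1}}{\kappa\mu},\qquad\kappa:=\frac{(R+1)(2R+1)}R .$$

Thus $M_k(T)\le k\mathbf 1_{k\le\Theta}$, where $\Theta:=\kappa\mu\Upsilon^{-R-1}\ge1$. Every buy-and-hold portfolio is consequently at most $F(\Theta)$, with $F$ as in Proposition 3.1.

Since $(R+1)(1-R)<1$, we may define a probability $\tilde P$ with density proportional to $\Theta^{1-R}$. Under $\tilde P$, $\log\mu$ is uniform and independent of $\Upsilon$, so $\log\Theta$ has a density bounded by $1/\ell$. Hence

$$\tilde E[F(\Theta)/\Theta]\le\frac1\ell\int_1^\infty F(k)k^{-2}dk=\frac1\ell .$$

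A power mean of order $1-R$ is at most the arithmetic mean. Therefore

$$\mathrm{CE}(F(\Theta))\le\mathrm{CE}(\Theta)/\ell\lesssim\mathrm{CE}(\mu)/\ell .$$

Together with (7.3), this gives

$$C^{\rm b}\lesssim C^*/\ell. \tag{7.4}$$

Letting $\ell\to\infty$ proves assertion 4. For $R\ge1$ we have $\mathrm{CE}(\mu)\to\infty$ and $\Lambda\le1+G\lesssim\ell$, which proves assertion 1. $\square$

*Proof of assertion 2.* The idea is to offer a fair bet on which of two markets will open. The markets will look alike to the funds, but not to the investor.

*Step 1: a complete market $\mathbf B$ with the same function $u$ as $\mathbf A$.* Let $y$ belong to $\mathbf A$. It is convex, positive on $(0,1)$ and zero at 1, hence strictly decreasing. Let $x(\eta)$ be the inverse of $y/2$, extended by zero if necessary. This function is convex and decreases from 1 to 0, so

$$x(\eta)=\int(1-\eta r)^+\hat Q(dr)$$

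for a probability $\hat Q$ on $(0,\infty)$. Moreover,

$$\int r^{-1}\hat Q(dr)=2\int_0^\infty x(\eta)\,d\eta=\int_0^1y=1 .$$

Let $\mathbf B$ be the building block in which $\rho$ has law $r^{-1}\hat Q(dr)$. By (7.1), it has the same $y$ and $u$ as $\mathbf A$. It also satisfies (A2). Indeed, (3.3) in $\mathbf B$ gives $E\log^+(1/\rho)\le E\log(1/\zeta)$, and the right side is finite by (5.2) and (2.2) in $\mathbf A$.

*Step 2: $\mathbf B$ is worse than $\mathbf A$ by a factor of order $\ell$.* Put $I:=\int_0^1y^{1/R}$. By Tonelli's theorem,

$$I=\int_0^\infty x(\eta)\,d\big((2\eta)^{1/R}\big)=\frac{2^{1/R}R}{R+1}E\rho^{p/R}.$$

Hence (7.2) gives $C^*_{\mathbf B}\lesssim I^{-R/p}$.

In $\mathbf A$, apply (3.4) with $F(k):=y(1/k)^{1/R}/I$. As $\zeta$ has density $y$, we get $EF(1/\zeta)^{-p}=I^R$. Thus $C^{\rm b}_{\mathbf A}\ge\frac12I^{-R/p}$, and (7.4) yields

$$C^*_{\mathbf B}\lesssim C^*_{\mathbf A}/\ell. \tag{7.5}$$

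*Step 3: the bet.* Put $v_{\mathbf A}:=(C^*_{\mathbf A})^{-p}$ and $v_{\mathbf B}:=(C^*_{\mathbf B})^{-p}$. For large $\ell$, (7.5) shows that

$$\delta:=(v_{\mathbf A}/v_{\mathbf B})^{1/R}<1 .$$

Add a preliminary stage in which $S=W$ and an event of probability $\delta$ is decided. Afterwards $\mathbf B$ opens on that event and $\mathbf A$ on its complement, driven by fresh Brownian increments.

Wealth is a $P$-supermartingale in the preliminary stage. At its end, the maximal conditional expectation of $\varphi$ is the same concave nondecreasing function $u(\cdot\wedge1)$ of wealth in both cases. By Jensen's inequality it is optimal not to trade in that stage, and by uniqueness no fund does. Every rebalanced portfolio therefore enters $\mathbf B$ with wealth 1. It follows that $(C^{\rm r})^{-p}\ge\delta v_{\mathbf B}$, that is,

$$C^{\rm r}\le(C^*_{\mathbf A})^{1/R}(C^*_{\mathbf B})^{p/R}\lesssim C^*_{\mathbf A}\,\ell^{-p/R}.$$

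An unrestricted investor can stake half of the capital on each outcome of the bet. This gives

$$(C^*)^{-p}\le\delta(2\delta)^pv_{\mathbf B}+2^pv_{\mathbf A}=2^Rv_{\mathbf A}.$$

On the other hand, $v_{\mathbf B}>v_{\mathbf A}$ and Jensen's inequality give $(C^*)^{-p}\ge v_{\mathbf A}$. Hence $C^*_{\mathbf A}\lesssim C^*\le C^*_{\mathbf A}$. In particular $C^*\to\infty$ and $\Lambda\lesssim\ell$, and the assertion follows. $\square$

*Proof of assertion 3.* For $\beta>4$, use the building block with

$$\Psi:=1\vee\beta\Upsilon^{1/p},\qquad\rho:=\beta^p\Psi^{-R}/\kappa,\qquad\kappa:=1+p(1-1/\beta)\in[1,R].$$

Direct integration gives $E\rho=1$ and, for $1\le s\le\beta$,

$$P(\Psi\le s)=(s/\beta)^p,\qquad Q(\Psi>s)=\frac p\kappa\Big(\frac1s-\frac1\beta\Big).$$

By (7.2), $C^*=\kappa\beta(1+p\log\beta)^{-R/p}$. Thus $\log C^*/\log\beta\to1$ as $\beta\to\infty$.

By (7.1), each fund pays $k(1-(v/\Psi)^R)^+$ for a threshold $v\in[0,\beta)$. Put $\bar v:=v\vee1$. If $v\le\beta/4$, the budget constraint gives

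$$1\ge\frac k2Q(\Psi>2\bar v)\ge\frac{kp}{8R\bar v},$$

so that $k\le8R\bar v/p$.

Take any $n$ funds. Their points $\bar v$ cut $[1,\beta/4]$ into at most $n+1$ intervals. One of these, say $(s_1,s_2]$, satisfies $s_2/s_1\ge(\beta/4)^{1/(n+1)}$. On $\{s_1<\Psi\le s_2\}$, a fund with $v\ge s_2$ pays nothing. The bond and each of the other funds pay at most $8Rs_1/p$. Therefore

$$(C^{(n)})^{-p}\gtrsim s_1^{-p}\,\frac{s_2^p-s_1^p}{\beta^p}\ge\beta^{-p}\big((\beta/4)^{p/(n+1)}-1\big).$$

Hence $\limsup\log C^{(n)}/\log\beta\le n/(n+1)$. The matching lower bound is (6.2). $\square$

REMARK 7.1. The losses in assertions 1, 2 and 4 are caused by incompleteness. In a complete market the optimal payoff is proportional to $\rho^{-1/R}$, and

$$\rho^{-1/R}=\frac{R+1}{R^2}\int_0^\infty(s-\rho)^+s^{-2-1/R}ds .$$

This is the usual expansion of a convex claim in puts (Carr and Madan (2001)). By (7.1), each nonzero put is a multiple of a fund. Hence $C^{\rm b}=C^*$ whenever $C^*$ is finite. $\square$

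## 8 CONCLUDING REMARKS

Under (A1) and (A2), the efficient portfolios of the no-bankruptcy problem can serve as mutual funds for investors who do not use the mean–variance criterion. With long-only rebalancing, the logarithmic investor's loss can be made arbitrarily small. For constant relative risk aversion $R>1$, we have found the order of the worst-case loss with rebalancing and without it, and the exact exponent when the number of funds is fixed.

Both features of the model enter the argument. Bankruptcy prohibition makes $x\mapsto\varphi(X_x(T))$ run from exactly 0 to exactly 1 on every path. This is why the $Z_j$ sum to one and the hedging terms $\sigma_j$ cancel. Continuity of prices keeps each fund below its target, orders the normalized funds, and gives the identity (4.5). We make no claim for markets with jumps.

Theorem 4.1 is informative for every value of $G$. The constants in Theorems 5.1 and 6.1 have not been optimized, and the bounds in which they appear are informative only when the optimal certainty equivalent is large. Two questions remain open. One is to find the best constants. The other is whether the second bound in (6.1) can be achieved for $R>1$ without selling funds short.
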